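# Balanced games: Which mixed equilibria can be learned with every regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent learners do not agree on their algorithms, so it matters which equilibria are stable however each player regularizes. For two players, the mixed equilibria with this property are those of rescaled zero-sum games. For $N$ players, a necessary spectral condition and a stronger sufficient one are known. We close the gap for regular, completely mixed equilibria under a generic rank condition. In a strongly connected game, the equilibrium is learnable by all smoothed best-response dynamics if and only if the two-player terms in the payoffs are weighted zero-sum and the three-player terms vanish. Terms involving four or more players are unrestricted. Without the rank condition, deciding learnability is coNP-hard, even in polymatrix games with two actions per player.

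> *"[…] in the great chess-board of human society, every single piece has a **principle of motion** of its own […]"*
> – from **The Theory of Moral Sentiments** by Adam Smith

## 1 Introduction

Many games have only mixed equilibria, and mixed equilibria are hard to learn (Jordan, 1993; Hart & Mas-Colell, 2003). A standard remedy is to smooth the players' best responses with a regularizer (Fudenberg & Kreps, 1993). However, each player picks its own regularizer. An equilibrium is a dependable prediction only if its stability does not hinge on those choices.

Hofbauer & Hopkins (2005) solved the two-player problem: a mixed equilibrium is stable under all perturbed best-response dynamics exactly when the game is equivalent to a zero-sum game. For $N$ players, So & Ma (2025) introduced a spectral property called uniform stability and proved

$$\text{uniformly stable on a neighborhood}\ \Longrightarrow\ \text{learnable}\ \Longrightarrow\ \text{uniformly stable at the equilibrium}.$$

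This leaves open where learnability lies between the two conditions. It also leaves open which games satisfy them, since each quantifies over infinitely many preconditioners. We address both questions.

### 1.1 Overview

Section 2 sets up the problem and gives three examples that rule out the obvious answers. Section 3 introduces **balanced games**, whose interactions cancel in pairs once payoffs are expressed in suitable units.

Section 4 shows that uniform stability forces balance, unless the interaction graph has an even chordless cycle of rank-one interactions.

Section 5 contains the main results. Under a generic rank condition, **(i)** an equilibrium is learnable iff the game is balanced *to first order*, in which case the players can also use arbitrary learning rates; and **(ii)** in a strongly connected game, first-order balance means zero-sum two-player terms and no three-player terms. Both implications above are therefore strict. Without the rank condition, **(iii)** all three properties are coNP-hard to decide.

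### 1.2 Related work

The closest results are those of Hofbauer & Hopkins (2005) and So & Ma (2025). The latter also show that local uniform stability implies a form of Pareto optimality. We recall that an early version of their paper connects uniform stability with weighted skew-symmetry when interactions are bidirectional. We do not claim that connection as new, and our proofs do not rely on it.

Convergence in zero-sum games and networks is well studied (Hofbauer & Sandholm, 2002; Ewerhart & Valkanova, 2020; Leonardos et al., 2021). Our stability proofs use a technique of Balduzzi et al. (2020): sum one function per player, weighted according to the learning rates, so that pairwise zero-sum interactions cancel. Our contributions are the converse statements, the exact order to which cancellation is needed, and the hardness result.

Cycle criteria for diagonal symmetrization are classical (Parter & Youngs, 1962). The hardness proof exploits the oscillatory eigenvectors of a totally positive matrix (Gantmacher & Krein, 2002), with a parametrization akin to that of reflectionless potentials (Kay & Moses, 1956).

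### 1.3 Caveat

We study completely mixed equilibria with invertible Jacobian. We quantify over all regularizers and do not classify stability under a fixed one, such as entropy. The exact criterion needs the rank condition of definition 4; theorem 6 shows that no polynomial-time criterion covers all games unless P = NP. That theorem uses payoffs written in binary.

Time is continuous. Our local stability and instability results concern eigenvalues strictly off the imaginary axis, so they also hold in discrete time with small steps.

### 1.4 Notation

Player $i\in\{1,\dots,N\}$ has $d_i+1\ge2$ actions. Its mixed strategy $x_i\in\mathbb R^{d_i}$ lists the first $d_i$ probabilities. *Block-diagonal* always refers to the partition by players. We write $\mathrm i$ for the imaginary unit and $\dagger$ for conjugate transpose. All longer proofs are deferred to the appendix.

| | |
|---|---|
| expected payoff | $\pi_i(x)$ |
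| payoff gradient | $\xi_i(x)=\nabla_{x_i}\pi_i(x)$ |
| block of the Jacobian $J(x)$ | $J_{ij}(x)=\partial\xi_i/\partial x_j$ |
| regularizer, temperature, learning rate | $h_i,\ \beta,\ \eta_i$ |
| completely mixed equilibrium, displacement | $x^*,\ \ y=x-x^*$ |

## 2 Smoothed best responses

Payoffs are affine in each player's strategy. Hence $J_{ii}=0$, and $J_{ij}$ depends on neither $x_i$ nor $x_j$. A completely mixed equilibrium satisfies $\xi(x^*)=0$. It is **regular** if $J(x^*)$ is invertible.

**Definition 1.** A **regularizer** is a continuous function $h_i$ on player $i$'s simplex that is smooth with positive-definite Hessian in the interior, and whose gradient norm tends to infinity at the boundary. For $\beta>0$ and $\eta_i>0$, the **smoothed best-response dynamics** are

$$\dot x_i=\eta_i\big(\Phi_i(x)-x_i\big),\qquad \Phi_i(x)=\arg\max_p\ \big[\pi_i(p,x_{-i})-\beta h_i(p)\big].\tag{1}$$

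Write $h=\sum_ih_i$. Rest points solve $\xi(x)=\beta\nabla h(x)$. The linearization at a rest point $x$ is

$$\dot z_i=\eta_i\big(\beta^{-1}H_i^{-1}(J(x)z)_i-z_i\big),\qquad H=\nabla^2h(x).\tag{2}$$

With equal learning rates, the rest point is thus linearly unstable iff $H^{-1}J(x)$ has an eigenvalue with real part greater than $\beta$.

If $x^*$ is regular and $\beta$ is small, the implicit function theorem gives a unique rest point near $x^*$:

$$x^\beta=x^*+\beta J(x^*)^{-1}\nabla h(x^*)+O(\beta^2).\tag{3}$$

**Definition 2** (following So & Ma, 2025). A block matrix $J$ is **uniformly stable** if $PJ$ has its spectrum on the imaginary axis for every block-diagonal $P\succ0$. A regular equilibrium $x^*$ is

- **uniformly stable** if $J(x^*)$ is;
- **locally uniformly stable** if $J(x)$ is uniformly stable for all $x$ near $x^*$;
- **learnable** if, for every choice of regularizers, $x^\beta$ is asymptotically stable under equal learning rates for all sufficiently small $\beta$.

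Regularizers control both where the rest point sits and how the dynamics are preconditioned.

**Lemma 1.** *At a given interior point, any gradient, positive-definite Hessian and third derivative are attained by some regularizer. Consequently, suppose $x^*$ is regular, $v_i\ne0$ for all $i$, and $H(\beta)\succ0$ is a smooth block-diagonal curve. Then some regularizers give*
$$x^\beta=x^*+\beta v+O(\beta^2)\quad\text{and}\quad\nabla^2h(x^\beta)=H(\beta)+O(\beta^2).$$

### 2.1 Problems with the spectral conditions

Give every player three actions, let $x^*$ be uniform, and set

$$\pi_i=\sum_{j\ne i}y_i^\top\Omega\,y_j,\qquad\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

The Jacobian $(\mathbf 1\mathbf 1^\top-I)\otimes\Omega$ is antisymmetric and invertible.

**Example 1 (a three-player term).** Take $N=3$ and add $y_{1,1}y_{2,1}y_{3,1}$ to $\pi_1$. The equilibrium is uniformly stable but not learnable.

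**Example 2 (a four-player term).** Take $N=4$ and add $y_{1,1}y_{2,1}y_{3,1}y_{4,1}$ to $\pi_1$. The equilibrium is learnable but not locally uniformly stable.

Both claims follow from theorem 5.

### 2.2 Problems with two actions

**Example 3 (learnable without cancellation).** Give four players two actions each, and let $\pi_i=y_i(Jy)_i$ with

$$J=\begin{pmatrix}0&I\\-G&0\end{pmatrix},\qquad G=\begin{pmatrix}2&1\\1&2\end{pmatrix}.\tag{4}$$

For positive diagonal $P=\operatorname{diag}(P_1,P_2)$,

$$\det(sI-PJ)=\det(s^2I+P_1P_2G).\tag{5}$$

Since $P_1P_2G$ has positive spectrum, $J$ is uniformly stable. It is also constant, so the equilibrium is learnable by (2). Every player influences every other, at least indirectly. Yet $J_{32}\neq0=J_{23}$, so no rescaling makes the interactions cancel.

### 2.3 Summary

Learnability differs from both spectral conditions, and it does not always require zero-sum interactions. A characterization must distinguish three-player from four-player terms, and must take account of the ranks of the interactions.

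## 3 Balanced games

Say that $i\to j$ is a **link** if $J_{ij}$ is not identically zero. The **components** of the game are the strongly connected components of this directed graph. At every $x$, the Jacobian is block triangular with respect to the components. Its spectrum, with any block-diagonal preconditioner, therefore depends only on its restrictions $J_C$ to the components $C$.

**Definition 3 (balance).** Given smooth positive weights $\lambda_i(x)$ near $x^*$, the **imbalance** between two players of the same component is

$$S_{ij}(x)=\lambda_i(x)J_{ij}(x)+\lambda_j(x)J_{ji}(x)^\top.$$

The game is **balanced at $x^*$** if some weights make all imbalances vanish at $x^*$. It is **balanced to first order** if some weights make them $O(\|x-x^*\|^2)$, and **locally balanced** if some weights make them vanish near $x^*$.

The weights are exchange rates between the players' payoffs. Balance at $x^*$ is checked by propagating weights along a spanning tree of each component. First-order balance is then a linear system in the gradients of the weights. Both tests take polynomial time, given rational $J(x^*)$ and $DJ(x^*)$ and the links.

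### 3.1 Examples of balanced games

1. *Two-player zero-sum games* and *pairwise zero-sum polymatrix games* are locally balanced with constant weights.
2. *Hierarchies* are locally balanced if, for every strategy profile of the outside players, each component plays a pairwise zero-sum polymatrix game.
3. *Example 2* is balanced to first order, and *example 1* is balanced at $x^*$.

## 4 From spectra to structure

The graph of a block matrix $J$ has an arc $i\to j$ whenever $J_{ij}\ne0$. A **hole** is a directed cycle of length at least three with no arcs between its non-consecutive vertices. Triangles count as holes.

**Theorem 2 (structure).** *Let $J$ have zero diagonal blocks. Suppose every hole of even length contains an arc whose block has rank at least two. Then $J$ is uniformly stable iff there are $\lambda_i>0$ such that*
$$\lambda_iJ_{ij}+\lambda_jJ_{ji}^\top=0$$
*whenever $i$ and $j$ lie in the same strongly connected component.*

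Reciprocity is part of the conclusion: one-way influence cannot occur inside a feedback loop. Example 3 has a hole of length four, which shows that the hypothesis cannot be dropped.

**Definition 4.** A profile $x$ is **well coupled** if at least one of the following holds:

- **(R)** $J_{ij}(x)$ has rank at least two for every link $i\to j$;
- **(F)** $J_{ij}(x)\ne0$ for all $i\ne j$.

Among games with equilibrium $x^*$, the blocks $J_{ij}(x^*)$ are free parameters. Thus (F) is generic for normal-form games of any size. Condition (R) is generic for graphical games on any fixed network, provided every player has at least three actions.

Both conditions are open. Under either, the graph of $J(x)$ is the graph of links, and theorem 2 applies.

## 5 Dynamics of balanced games

Balance matters because it removes the interactions from an energy calculation. Fix a rest point $x$, and evaluate the weights and Hessians there. Substituting (2) gives:

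**Proposition 3 (energy).** *Along the restriction of (2) to a component,*

$$\frac d{dt}\sum_i\frac{\lambda_i}{\eta_i}\,z_i^\top H_iz_i=\frac1\beta\,z^\top S(x)z-2\sum_i\lambda_i\,z_i^\top H_iz_i.\tag{6}$$

The learning rates are absent from the right-hand side. The imbalance is amplified by $1/\beta$, whereas by (3) the rest point is displaced by order $\beta$. An imbalance that grows linearly with the displacement can therefore compete with the damping at every small temperature. A quadratic one cannot.

### 5.1 Learnability and global convergence

**Theorem 4 (learnability).** *Let $x^*$ be regular and well coupled.*

1. *If the game is balanced to first order, then for all regularizers there is $\beta_0>0$ such that $x^\beta$ is exponentially stable for all $\beta<\beta_0$ and all learning rates.*
2. *Otherwise, some regularizers make $x^\beta$ linearly unstable under equal learning rates, for all sufficiently small $\beta$.*

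*Thus $x^*$ is learnable iff the game is balanced to first order. Moreover, $x^*$ is uniformly stable iff the game is balanced at $x^*$, and locally uniformly stable iff the game is locally balanced.*

The difficulty lies in part 2. In a bipartite game, an imbalance does not move simple nonzero eigenvalues off the imaginary axis. The proof exposes it by tuning the regularizers until two frequencies collide.

With a single component, the criterion can be read from the payoffs. Expand the part of $\pi_i$ that affects player $i$'s incentives:

$$\pi_i(x)-\pi_i(x_i^*,x_{-i})=\underbrace{\sum_{j\neq i}y_i^\top J_{ij}(x^*)y_j}_{\text{two-player terms}}+\underbrace{\sum_{j<k;\ j,k\ne i}\nabla^3_{ijk}\pi_i(x^*)[y_i,y_j,y_k]}_{\text{three-player terms}}+\cdots$$

Call the two-player terms **weighted zero-sum** if $\lambda_iJ_{ij}(x^*)=-\lambda_jJ_{ji}(x^*)^\top$ for all $i,j$ and some positive constants $\lambda_i$.

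**Theorem 5 (connected games).** *Let $x^*$ be regular and well coupled, in a game with one component. Then $x^*$ is*

1. *uniformly stable iff the two-player terms are weighted zero-sum;*
2. *learnable iff, in addition, all three-player terms vanish;*
3. *locally uniformly stable iff, in addition, all terms with four or more players vanish too.*

*Case 3 holds iff the dynamics (1) have a globally asymptotically stable rest point for all regularizers, temperatures and learning rates.*

For two players, regularity implies the other hypotheses, and we recover the Hofbauer–Hopkins characterization. For three players, learnability still forces a weighted zero-sum polymatrix game, up to terms that do not affect incentives. From four players on, it no longer does.

### 5.2 Where the criterion ends

Example 3 belongs to a family that is expressive enough to encode Subset Sum.

**Theorem 6 (hardness).** *Consider polymatrix games with rational payoffs and two actions per player, in which the uniform profile is a regular equilibrium. Deciding whether that equilibrium is learnable is coNP-hard. The same holds for uniform stability and local uniform stability.*

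The proof also shows that it is coNP-hard to decide whether $DG$ has positive spectrum for every positive diagonal $D$. Such matrices $G$ are called *$D$-positive*; see Kushel (2019).

## 6 Discussion

Pairwise zero-sum structure is usually imposed as a convenient assumption. At regular, well-coupled equilibria it is necessary: without it, some choice of regularizers destabilizes play. The requirement extends exactly one derivative beyond the Jacobian, because regularization moves the point at which the Jacobian is evaluated. Once it is met, stability holds for all learning rates as well.

Sparse networks of two-action players admit other mechanisms of stability, and these are hard to recognize. We do not know whether the problem in theorem 6 lies in coNP, or whether it remains hard when stability is also required for all learning rates.

# APPENDIX

## A Proofs

### Proof of lemma 1

Let $y$ be the displacement from the given point. Let $g$ and $H$ be the desired gradient and Hessian, and let $T$ be the cubic form with the desired third derivative. Take

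$$g^\top y+\tfrac12y^\top Hy+\chi(y/\delta)\,T(y)+\sum_a\psi(p_a).$$

Here $\chi$ is a smooth compactly supported cutoff equal to one near zero, and $p_a$ runs over the action probabilities. The function $\psi$ is convex and continuous on $[0,1]$ and smooth on $(0,1]$. It has $\psi'(0+)=-\infty$ and vanishes above half the smallest probability of the given point. The third term has Hessian $O(\delta)$ uniformly. For small $\delta$ we therefore obtain a regularizer with the required derivatives.

For the second claim, prescribe

$$\nabla h(x^*)=J(x^*)v,\qquad\nabla^2h(x^*)=H(0),\qquad\nabla^3h_i(x_i^*)[v_i]=H_i'(0),$$

and apply (3). The last condition can be met by a symmetric tensor. In a basis starting with $v_i$, set its $(1,a,b)$ entries and their permutations to $H_i'(0)_{ab}$, and all other entries to zero. ∎

### Proof of theorem 2

We start with a lemma that compresses a cycle to prescribed scalars. For a directed cycle $1\to2\to\dots\to m\to1$ and vectors $u_l\in\mathbb R^{d_l}$, write $a_l=u_l^\top J_{l,l+1}u_{l+1}$, with indices modulo $m$.

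**Lemma 7.** *Let $m\ge3$. Suppose $m$ is odd or some $J_{l,l+1}$ has rank at least two. For any $c\in(\mathbb R\setminus\{0\})^m$, there are vectors $u_l$ with $a=c$ or $a=-c$. If $m$ is odd, they can be obtained by rescaling any vectors for which all $a_l\neq0$.*

*Proof.* For odd $m$, we need scalars with $t_lt_{l+1}=\pm c_l/a_l$. Choose the common sign so that the product of the right-hand sides is positive. Solve for $t_2,\dots,t_m$ in terms of $t_1$. The last equation then sets $t_1^2$ equal to a positive number.

Otherwise, relabel so that $J_{m,1}$ has rank at least two. For generic $u_1,\dots,u_{m-1}$, the numbers $a_1,\dots,a_{m-2}$ are nonzero, and the vectors $J_{m,1}u_1$ and $J_{m-1,m}^\top u_{m-1}$ are independent. Rescale $u_2,\dots,u_{m-1}$ to fix $a_1,\dots,a_{m-2}$. Then choose $u_m$ to fix $a_{m-1}$ and $a_m$. ∎

**Sufficiency.** Let $\Lambda=\operatorname{diag}(\lambda_iI)$. On each strongly connected component, $PJ=(P\Lambda^{-1})(\Lambda J)$ is a positive-definite matrix times an antisymmetric one. It is therefore similar to an antisymmetric matrix.

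**Necessity.** Suppose $J$ is uniformly stable. For any real block-diagonal $Q$, the matrices $Q^\top JQ$ and $QQ^\top J$ have the same nonzero eigenvalues. By continuity these are imaginary, even when $Q$ is singular. In particular, every compression $(u_i^\top J_{ij}u_j)_{i,j}$ has imaginary spectrum.

*Pairs.* Fix an arc $i\to j$. Put $f=u^\top J_{ij}w$ and $f'=w^\top J_{ji}u$. Compressing to these two players gives $ff'\le0$ for all $u,w$. Two linear forms whose product is never positive are linearly dependent. So, where $f\ne0$, the ratio $f'/f$ is independent of $u$, and likewise of $w$. It is thus constant on an open set, and

$$J_{ji}^\top=-\mu_{ij}J_{ij}\quad\text{for some }\mu_{ij}\ge0.$$

The reverse arc exists iff $\mu_{ij}>0$, and then $\mu_{ji}=1/\mu_{ij}$.

*Reduction to holes.* Define the gain of a directed cycle as the product of its $\mu$'s. We claim that all gains equal one. If not, take a shortest counterexample. Its length $m$ is at least three.

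Suppose it has a chord $i\to j$. The chord closes a shorter cycle, which has gain one, so $\mu_{ij}>0$. Then $j\to i$ closes the complementary shorter cycle, also of gain one. The product of these two gains is the original gain, a contradiction. The counterexample is therefore a hole.

*Holes.* Compress to the hole. The resulting matrix $K$ has entries $K_{l,l+1}=a_l$ and $K_{l+1,l}=-\mu_la_l$, where $\mu_l=\mu_{l,l+1}$, and is zero elsewhere. Lemma 7 lets us choose the $|a_l|$ freely.

If some $\mu_l=0$, send $|a_l|\to\infty$ with the other magnitudes fixed. Then $\operatorname{tr}K^2$ is bounded. The entry $a_l$ enters $\det K$ only through the term $\pm\prod_ja_j$, so $|\det K|\to\infty$. This is impossible, since imaginary eigenvalues $s$ satisfy $\sum|s|^2=-\operatorname{tr}K^2$.

If all $\mu_l>0$, choose $|a_l|=\mu_l^{-1/2}$, so that $K_{l+1,l}=-1/a_l$. For any complex $w$ with $w^m=\prod_la_l$, the recursion $z_{l+1}=wz_l/a_l$ closes around the cycle and gives

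$$Kz=(w-w^{-1})z,\qquad\operatorname{Re}(w-w^{-1})=(1-|w|^{-2})\operatorname{Re}w.$$

The gain is not one, so $|w|\ne1$. Since $m\ge3$, some choice of $w$ has nonzero real part. This contradiction proves the claim.

Every arc within a strongly connected component lies on a cycle, so it has $\mu_{ij}>0$. Since all gains equal one, we can write $\mu_{ij}=\lambda_i/\lambda_j$ on each such component. ∎

### Proof of theorem 4

The two statements about uniform stability follow from theorem 2. In the local statement the weights can be chosen smooth: fix one weight in each component, and use $\lambda_i/\lambda_j=\|J_{ji}(x)\|_F/\|J_{ij}(x)\|_F$ along its links.

**Part 1.** By (3), $S(x^\beta)=O(\beta^2)$. The weights and Hessians converge to positive limits. The right-hand side of (6) is therefore negative definite for all $\beta$ below a threshold that does not depend on the learning rates. So (2) is exponentially stable on every component, and hence overall by triangularity.

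**Part 2.** We prove the contrapositive. Assume:

$(\star)$ No regularizers make $x^\beta$ linearly unstable under equal learning rates for all small $\beta$.

Then $J(x^*)$ is uniformly stable. Otherwise some $H^{-1}J(x^*)$, having trace zero, would have an eigenvalue with positive real part, and lemma 1 would contradict $(\star)$. By theorem 2, the game is balanced at $x^*$.

Multiplying $\pi_i$ and $h_i$ by the same positive constant leaves (1) unchanged. We may thus assume that $J_C=J_C(x^*)$ is antisymmetric for every component $C$. Fix $C$ and write $E(v)=DJ_C(x^*)[v]$, where $v$ ranges over displacements of *all* players.

**Lemma 8.** *Assume $(\star)$. Let $Q$ be real, square and block-diagonal, and let $K=Q^\top J_CQ$ have an eigenvalue $\mathrm i\omega\ne0$ with unit eigenvector $z$. Suppose that either*

- *the eigenvalue is simple; or*
- *it is double, with orthonormal eigenbasis $z,z'$, and $z'^\dagger Rz$ takes every complex value as $R$ ranges over real symmetric block-diagonal matrices.*

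*Then $\sigma(v):=\operatorname{Re}\,z^\dagger Q^\top E(v)Qz$ is zero for all $v$.*

*Proof.* Otherwise, by linearity, there is $v$ with all $v_i\ne0$ and $\sigma(v)>2$. Put $E=E(v)$. We treat the double case first.

For $M$ near $K$, let $\Pi(M)$ be the spectral projection onto the two eigenvalues near $\mathrm i\omega$. It is a contour integral of the resolvent, so it is smooth in $M$ (Kato, 1966). Let $Z(M)$ be the Gram–Schmidt orthonormalization of $\Pi(M)[z,z']$, and set

$$B(M)=Z(M)^\dagger MZ(M).$$

This $2\times2$ matrix is smooth in $M$, and its eigenvalues are eigenvalues of $M$. It is skew-Hermitian when $M$ is real antisymmetric. Its differential at $K$ is $\Delta\mapsto[z,z']^\dagger\Delta[z,z']$, because $B=\mathrm i\omega I+Z^\dagger(M-\mathrm i\omega I)Z$ and $K-\mathrm i\omega I$ annihilates $z,z'$ from both sides.

Choose $R_1,R_2$ with $z'^\dagger R_1z=1$ and $z'^\dagger R_2z=\mathrm i$. Consider

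$$Q_{\epsilon,t}=(Q+\epsilon I)(I+t_1R_1+t_2R_2),\qquad M=Q_{\epsilon,t}^\top(J_C+\beta E)\,Q_{\epsilon,t}.$$

At $(\epsilon,t,\beta)=0$ we have $\partial B_{21}/\partial t_k=2\mathrm i\omega\,z'^\dagger R_kz$. The implicit function theorem gives a smooth $t(\epsilon,\beta)\in\mathbb R^2$, with $t(0,0)=0$, along which $B_{21}=0$.

Let $b(\epsilon,\beta)$ be the corresponding value of $B_{11}$. When $\beta=0$, the matrix $B$ is skew-Hermitian for all $\epsilon$ and $t$. Hence

$$\operatorname{Re}b(\epsilon,0)=0,\qquad\partial_\beta\operatorname{Re}b(0,0)=\sigma(v)>2,\qquad B_{12}=O(\beta).$$

Fix a small $\epsilon>0$ such that $Q_\beta:=Q_{\epsilon,t(\epsilon,\beta)}$ is invertible for small $\beta$ and $\partial_\beta\operatorname{Re}b(\epsilon,0)>2$. Lemma 1 gives regularizers with $x^\beta=x^*+\beta v+O(\beta^2)$ whose Hessian at $x^\beta$, restricted to $C$, is $H_\beta=(Q_\beta Q_\beta^\top)^{-1}+O(\beta^2)$. Then

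$$Q_\beta^{-1}\big(H_\beta^{-1}J_C(x^\beta)\big)Q_\beta=Q_\beta^\top(J_C+\beta E)Q_\beta+O(\beta^2).$$

For this matrix, $B_{11}=b(\epsilon,\beta)+O(\beta^2)$, $B_{12}=O(\beta)$ and $B_{21}=O(\beta^2)$. The characteristic polynomial of $B$ takes the value $-B_{12}B_{21}=O(\beta^3)$ at $B_{11}$. So some eigenvalue lies within $O(\beta^{3/2})$ of $B_{11}$. Its real part exceeds $\beta$ for all small $\beta$, contradicting $(\star)$.

In the simple case, $B$ is a scalar and the same argument applies with $t=0$. ∎

We now apply the lemma. Fix $v$ and put $W_{ij}=E(v)_{ij}+E(v)_{ji}^\top$. Both $J_{ij}$ and $W_{ij}$ vanish on unlinked pairs in $C$. For linked pairs, define the rational function

$$\phi_{ij}(u_i,u_j)=\frac{u_i^\top W_{ij}u_j}{u_i^\top J_{ij}u_j}=-\phi_{ji}(u_j,u_i).$$

*Step 1: a hole.* Take a hole $1,\dots,m$ in $C$. By lemma 7, choose vectors with $a=\pm(1,\dots,1,-1)$. Let the blocks of $Q$ be $[u_l,0,\dots,0]$ on the hole and zero elsewhere.

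Apart from zero rows and columns, $K$ has the orthonormal eigenvectors $(e^{\mathrm il\theta}/\sqrt m)_{l=1}^m$, where $e^{\mathrm im\theta}=-1$, with eigenvalues $\pm2\mathrm i\sin\theta$. Let $z$ correspond to $\theta=\pi/m$. For odd $m$ its eigenvalue is simple. For even $m$ it is double, with $z'$ corresponding to $\pi-\theta$. In that case $R=\operatorname{diag}(t_lI)$ gives

$$z'^\dagger Rz=\frac1m\sum_lt_l\,e^{\mathrm il(2\theta-\pi)},$$

which takes every complex value because $2\theta-\pi\notin\pi\mathbb Z$.

In both cases, $\sigma(v)=\pm\frac{\cos\theta}m\sum_l\phi_{l,l+1}(u_l,u_{l+1})$. Since $\cos\theta\ne0$, lemma 8 gives

$$\sum_l\phi_{l,l+1}(u_l,u_{l+1})=0.\tag{7}$$

Each $\phi_{ij}$ is invariant under rescaling its arguments. For triangles, (7) therefore holds whenever the denominators are nonzero.

*Step 2: $\phi_{ij}$ is constant if $J_{ij}$ has rank at least two.* Take two-column matrices $U,V$ with $U^\top J_{ij}V=I$. Pad them with zero columns to form blocks $i$ and $j$ of $Q$, and set the other blocks to zero. The nonzero part of $K$ is $\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$.

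The eigenvalue $\mathrm i$ is double, with

$$z=\tfrac1{\sqrt2}(w,\mathrm iw),\qquad z'=\tfrac1{\sqrt2}(\bar w,\mathrm i\bar w),\qquad w=\tfrac1{\sqrt2}(1,\mathrm i).$$

For $R$ supported on player $i$, we have $z'^\dagger Rz=\frac14(R_{11}-R_{22}+2\mathrm iR_{12})$, so lemma 8 applies. Writing $Y=U^\top W_{ij}V$, it gives $0=\sigma(v)=\frac14(Y_{21}-Y_{12})$.

Replacing $(U,V)$ by $(UX^\top,VX^{-1})$ shows that $XYX^{-1}$ is symmetric for every invertible $X$. Thus $Y$ is scalar. It follows, by normalizing $V$, that $U^\top W_{ij}V$ is a multiple of $U^\top J_{ij}V$ whenever the latter is invertible. Comparing diagonal entries shows that $\phi_{ij}$ agrees at two generic arguments, so it is constant.

*Step 3: $\phi_{ij}$ is constant on every link.* Only case (F) remains. If $N=2$, regularity makes $J_{12}$ square and invertible, so it is either a scalar or covered by step 2.

Let $N\ge3$, and suppose $\phi_{ij}$ depends on $u_i$. Then $d_i\ge2$. For generic $u_j$, the function $\phi_{ij}(\cdot,u_j)$ is a nonconstant ratio of linear forms, whose pole is the hyperplane $(J_{ij}u_j)^\perp$. For any third player $k$, equation (7) says that $\phi_{ij}-\phi_{ik}$ is independent of $u_i$. The two poles therefore coincide, so $J_{ik}u_k$ is parallel to $J_{ij}u_j$ for generic $u_j,u_k$. Hence block row $i$ of $J(x^*)$ has rank one, contradicting regularity. By symmetry, $\phi_{ij}$ does not depend on $u_j$ either.

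*Step 4: the weights.* We now have $W_{ij}=\phi_{ij}J_{ij}$ with constants $\phi_{ij}=-\phi_{ji}$. By (7) they sum to zero around holes. Splitting along chords, they sum to zero around all cycles. So $\phi_{ij}=\ell_j(v)-\ell_i(v)$, where the $\ell_i$ are linear in $v$ once one of them is normalized to zero.

Set $\lambda_i(x)=1+\ell_i(x-x^*)$. Then $S_{ij}(x^*)=0$ and

$$DS_{ij}(x^*)[v]=\big(\ell_i(v)-\ell_j(v)\big)J_{ij}+W_{ij}=0.$$

The game is balanced to first order. ∎

### Proof of theorem 5

**Lemma 9.** *Suppose the game has one component, $x$ is well coupled, and for some smooth weights all imbalances and their first derivatives vanish at $x$. Then $DJ(x)=0$.*

*Proof.* Rescale so that all $\lambda_i(x)=1$. Then $J(x)$ is antisymmetric, so links are reciprocal. Fix distinct players $i,j,k$. Let $T_i,T_j,T_k$ be the derivatives $\nabla^3_{ijk}$ of their three payoffs at $x$. It suffices to show that $T_i=0$.

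Differentiating $S_{ij}$ in $x_k$ gives

$$T_i+T_j=J_{ij}\otimes\nabla_k(\lambda_j-\lambda_i).\tag{8}$$

The blocks $J_{ik}$ and $J_{ki}$ do not depend on $x_k$. Differentiating $S_{ik}$ in $x_k$ therefore gives $\nabla_k\lambda_i=\nabla_k\lambda_k$ whenever $i$ and $k$ are linked.

Suppose $T_i\ne0$, so that $i$ is linked to both $j$ and $k$. If $j$ and $k$ are linked, the right-hand side of (8) vanishes for all three pairs. Then $T_i+T_j=T_j+T_k=T_k+T_i=0$, which forces $T_i=0$.

If $j$ and $k$ are not linked, then (R) holds and $T_j=T_k=0$. Applying (8) to the pairs $(i,j)$ and $(i,k)$ gives

$$T_i[u_i,u_j,u_k]=(u_i^\top J_{ij}u_j)\,f(u_k)=(u_i^\top J_{ik}u_k)\,f'(u_j)$$

for nonzero linear forms $f,f'$. Fixing $u_k$ with $f(u_k)\ne0$ shows that $J_{ij}$ has rank at most one, contradicting (R). ∎

**The three cases.** Case 1 is theorem 2. If $x^*$ is learnable, theorem 4 and lemma 9 give $DJ(x^*)=0$, which says that the three-player terms vanish. If $x^*$ is locally uniformly stable, they give $DJ=0$ on a neighborhood. Since $J$ is polynomial it is then constant, so only two-player terms remain. The converses follow from theorem 4 with constant weights.

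**Global convergence.** Assume case 3, so that $J$ is constant and $\Lambda J$ is antisymmetric. We use the regularized regrets of Hofbauer & Hopkins (2005), weighted by learning rates as in Balduzzi et al. (2020). Put

$$\varrho_i(x)=(\Phi_i-x_i)^\top\xi_i-\beta h_i(\Phi_i)+\beta h_i(x_i)\ \ge0.$$

Trajectories are interior at positive times, and convexity gives $\varrho_i\le(\Phi_i-x_i)^\top(\xi_i-\beta\nabla h_i(x_i))$. By the envelope theorem,

$$\dot\varrho_i=(\Phi_i-x_i)^\top(J\dot x)_i-\dot x_i^\top\big(\xi_i-\beta\nabla h_i(x_i)\big)\le\eta_i^{-1}\dot x_i^\top(J\dot x)_i-\eta_i\varrho_i.$$

Hence $\mathcal V=\sum_i\lambda_i\eta_i\varrho_i$ satisfies $\dot{\mathcal V}\le-(\min_i\eta_i)\mathcal V$.

A rest point $\bar x$ exists by Brouwer's theorem. Substituting $\bar x_i$ for the maximizer $\Phi_i$ and using antisymmetry gives

$$\sum_i\lambda_i\varrho_i(x)\ge\beta\sum_i\lambda_i\big[h_i(x_i)-h_i(\bar x_i)-\nabla h_i(\bar x_i)^\top(x_i-\bar x_i)\big].$$

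So $\mathcal V$ is a continuous function on a compact set that vanishes only at $\bar x$. Thus $\bar x$ is globally asymptotically stable.

Conversely, if case 3 fails, then $J(x)$ is not uniformly stable at some interior $x$. Since $H^{-1}J(x)$ has trace zero, we can choose and scale a block-diagonal $H\succ0$ so that it has an eigenvalue with real part above one. By lemma 1, take $\nabla h(x)=\xi(x)$ and $\nabla^2h(x)=H$. For $\beta=1$ and equal rates, $x$ is an unstable rest point, which rules out a globally asymptotically stable one. ∎

### Proof of theorem 6

In a polymatrix game $J$ is constant. If it is uniformly stable, every eigenvalue of (2) with unit rates has real part $-1$. If it is not, lemma 1 and the trace argument above make $x^\beta$ unstable for small $\beta$. The three notions therefore coincide.

For an invertible rational matrix $G$, use the payoffs $\pi_i=y_i(Jy)_i$ with $J$ of the block form in (4). The uniform profile is a regular equilibrium. By (5), it is learnable iff $DG$ has positive spectrum for every positive diagonal $D$.

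**The construction.** We reduce from the NP-complete Subset Sum problem (Cormen et al., 2009, §34.5.5): given distinct positive integers $\alpha_1<\dots<\alpha_n$ and an integer $b$, does some subset sum to $b$?

Put $\alpha_0=\frac12$. For $0\le j,k\le n$, define

$$A_{jk}=\frac1{\alpha_j+\alpha_k},\qquad c_j=(\alpha_j-\alpha_0)\Big(\frac{\alpha_j}2-b\Big)+b^2-\frac12,$$

and let

$$G=\begin{pmatrix}A&\mathbf 1&0\\c^\top&\gamma&1\\0&1&1\end{pmatrix},\qquad\gamma=2+c^\top A^{-1}\mathbf 1.$$

The matrix $A$ is positive definite, being the Gram matrix of the functions $e^{-\alpha_jt}$ on $(0,\infty)$. Taking a Schur complement gives $\det G=\det A>0$. The construction takes polynomial time. We show that $G$ is $D$-positive iff no subset sums to $b$.

For $\zeta\in\mathbb R^n$, define $r(\zeta)\in\mathbb R^{n+1}$ by

$$\frac{\prod_{l=1}^n(t+\zeta_l)}{\prod_{j=0}^n(t+\alpha_j)}=\sum_{j=0}^n\frac{r_j(\zeta)}{t+\alpha_j}.\tag{9}$$

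It is affine in each $\zeta_l$ and satisfies $\mathbf 1^\top r(\zeta)=1$. Let $\mathcal B=\prod_{l=1}^n[-\alpha_l,\alpha_l]$.

**Lemma 10.**

1. *If $r\ne0$ and $r_j(Ar)_j\ge0$ for all $j$, then $r$ is a multiple of $r(\zeta)$ for some $\zeta\in\mathcal B$.*
2. *If $\alpha_{l-1}<|\zeta_l|<\alpha_l$ for all $l$, then $r=r(\zeta)$ has $r_j(Ar)_j>0$ for all $j$.*
3. *At the vertex of $\mathcal B$ whose negative coordinates form the set $L$,*
$$c^\top r(\zeta)=\Big(\sum_{l\in L}\alpha_l-b\Big)^2-\tfrac12.$$

*Proof.* Write $\sum_jr_j/(t+\alpha_j)=p(t)/\prod_j(t+\alpha_j)$, where $\deg p\le n$. This function has residue $r_j$ at $-\alpha_j$ and value $(Ar)_j$ at $\alpha_j$. Defining $q(t^2)=p(t)p(-t)$, we obtain

$$2\alpha_j\,r_j(Ar)_j=\frac{q(\alpha_j^2)}{\prod_{k\ne j}(\alpha_k^2-\alpha_j^2)},\qquad\text{so}\qquad\frac{q(w)}{\prod_j(\alpha_j^2-w)}=\sum_j\frac{2\alpha_j\,r_j(Ar)_j}{\alpha_j^2-w}.\tag{10}$$

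For part 1, the numerators in the last sum are nonnegative and not all zero, since $r^\top Ar>0$. Hence $q$ has degree exactly $n$. Its roots can be listed as $w_l\in[\alpha_{l-1}^2,\alpha_l^2]$. This follows from the intermediate value theorem when all numerators are positive, and by taking limits otherwise. So $p$ has degree $n$ and its roots are square roots of the $w_l$, which proves part 1.

For part 2, $q(\alpha_j^2)=\prod_l(\zeta_l^2-\alpha_j^2)$ has sign $(-1)^j$, as does the denominator in the first identity of (10).

For part 3, put $\Sigma=\sum_{l\in L}\alpha_l$ and multiply (9) by $t+\alpha_0$. The left-hand side becomes

$$\prod_{l\in L}\frac{t-\alpha_l}{t+\alpha_l}=1-\frac{2\Sigma}t+\frac{2\Sigma^2}{t^2}+O(t^{-3}).$$

Comparing coefficients gives $\sum_jr_j(\alpha_j-\alpha_0)=2\Sigma$ and $\sum_jr_j(\alpha_j-\alpha_0)\alpha_j=2\Sigma^2$. Substituting into $c^\top r$ proves the claim. ∎

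**An arrow matrix.** Write $D^{-1}=\operatorname{diag}(H,g,g')$. Choose an $H$-orthonormal basis $r^0,\dots,r^n$ with $Ar^k=s_kHr^k$, where $s_k>0$. Every eigenvector of $H^{-1}A$ satisfies the hypothesis of lemma 10(1), so none is orthogonal to $\mathbf 1$. The eigenspaces are therefore one-dimensional and the $s_k$ are distinct. Put

$$\rho_k=(c^\top r^k)(\mathbf 1^\top r^k),\qquad T=\operatorname{diag}\big([r^0,\dots,r^n],\ g^{-1/2},\ g'^{-1/2}\big).$$

Since $TT^\top=D$, the matrix $DG$ is similar to $T^\top GT$. The latter is diagonal except for one row and its matching column. Outside that row, its diagonal entries are $s_0,\dots,s_n,1/g'$. The products of opposite off-diagonal entries are $\rho_0/g,\dots,\rho_n/g,1/(gg')$. Its characteristic polynomial depends only on the diagonal and these products, and its nonreal eigenvalues are the nonreal zeros of

$$F(s)=gs-\gamma-\sum_k\frac{\rho_k}{s-s_k}-\frac1{g's-1}.$$

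**Suppose no subset sums to $b$.** By lemma 10(3), $c^\top r(\zeta)\ge\frac12$ at every vertex of $\mathcal B$. It is affine in each coordinate, so the bound holds throughout $\mathcal B$. Lemma 10(1) then gives $\rho_k>0$ for all $k$ and all $D$.

Consequently, $DG$ has the characteristic polynomial of a real symmetric matrix, obtained by replacing each opposite pair with the square root of its product. That matrix has the positive-definite principal submatrix $\operatorname{diag}(s_0,\dots,s_n,1/g')$ of codimension one, and determinant $\det(DG)>0$. It is therefore positive definite, and $DG$ has positive spectrum.

**Suppose some subset sums to $b$.** Then $c^\top r(\zeta)=-\frac12$ at a vertex of $\mathcal B$. Move slightly inward to a point with $\alpha_{l-1}<|\zeta_l|<\alpha_l$ for all $l$ and $c^\top r(\zeta)<0$. For $r=r(\zeta)$, lemma 10(2) shows that $H=\operatorname{diag}\big((Ar)_j/r_j\big)$ is positive. With this $H$, some $s_k$ equals one and has $\rho:=\rho_k<0$.

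Choose $g=1/\epsilon$ and $1/g'=1+\epsilon(\rho-1)$. As $\epsilon\downarrow0$,

$$\epsilon F(1+\epsilon w)\ \longrightarrow\ 1-\frac\rho w-\frac1{w-\rho+1}=\frac{(w-\rho)^2-\rho}{w(w-\rho+1)},$$

locally uniformly off the real axis. The limit has the nonreal zeros $\rho\pm\mathrm i\sqrt{-\rho}$. By Rouché's theorem, $F$ has a nonreal zero for small $\epsilon$, so $DG$ has a nonreal eigenvalue.

The equilibrium is thus learnable iff the Subset Sum instance has no solution. ∎
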